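# Can One Inequality Explain the Robustness of Taylor Cross Entropy?

Claude

*Autonomous unpublished manuscript*

## Abstract

Feng *et al.* [2020] established the robustness of the Taylor cross entropy loss through two risk bounds, one for uniform label noise and one for class-conditional label noise. The known proofs of such bounds first estimate the sum of the loss over all classes, and then run a separate computation for each noise model. We prove both bounds with one short argument. After the diagonal of the transition matrix is lowered, it suffices to observe that an average of numbers is at most their maximum. The proof is self-contained and needs no additional assumption. It also gives a stronger class-conditional bound, which is independent of the number of classes and vanishes with the noise rate.

## 1 Introduction

A classifier trained on corrupted labels minimizes a different risk from the one by which it is judged. Robust loss functions are designed to limit the resulting damage. One example is the Taylor Cross Entropy (TCE) loss of Feng *et al.* [2020], which keeps the first $t$ terms of the series for $-\log u$ at $u=1$.

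The main theoretical result of that work has two parts, its Theorems 2 and 3. Under uniform noise, the minimizer of the noisy risk has bounded excess clean risk. Under class-conditional noise, a classifier with zero clean risk has bounded excess noisy risk. The two parts concern different quantities and have different proofs, the second being considerably more involved.

We show that these quantities are the two nonnegative terms of a single inequality:

$$\text{excess noisy risk}+\beta\cdot\text{excess clean risk}\;\le\;(C_t-1)\,\bar\eta .$$

Here $C_t=1+\frac12+\dots+\frac1t$, $\bar\eta$ is the overall noise rate, and $\beta$ is the smallest margin by which a correct label is more likely than a wrong one. Our contributions are as follows:

- We prove this inequality in a few lines and read off both theorems from it.
- We improve the class-conditional bound from $(k-1)(C_t-1)(1-\bar\eta)$, where $k$ is the number of classes, to $(C_t-1)\bar\eta$.

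## 2 Related Work

We recall the existing proof technique and the earlier ideas that we use.

**Bounds through the class sum.** Ghosh *et al.* [2017] analyzed losses whose sum over all classes is constant. For uniform noise, they wrote the noisy risk as a multiple of the clean risk plus a multiple of this sum. For class-conditional noise, they used the sum to eliminate the loss at the true label, and then compared the losses at the wrong labels one by one. Zhang and Sabuncu [2018] adapted both arguments to a class sum that is only bounded. Feng *et al.* [2020] follow this scheme, as do later works [Englesson and Azizpour, 2021; Wei *et al.*, 2023; Li *et al.*, 2026]. Wang *et al.* [2026] control the class sum through derivatives of the loss. For TCE under uniform noise, their bound has $t-1$ in place of $(k-1)(C_t-1)$. For $t\ge2$ this is better for large $k$ and worse for $k=2$.

**Bounds for the error rate.** Chen *et al.* [2021] showed that, when correct labels dominate and a perfect classifier exists, the noisy 0–1 error is at least $\bar\eta$ plus $\beta$ times the clean error. Toner and Storkey [2024] give related comparisons of clean and noisy error rates.

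The lower estimate in our proof is the inequality of Chen *et al.* for probabilistic outputs. Subtracting a multiple of the clean risk comes from the uniform-noise argument of Ghosh *et al.*, and the linear bounds in Eq. (2) were noted by Feng *et al.* We prove all of these from scratch. Our addition is to observe that both theorems describe cases in which $f^*$, the clean minimizer, attains equality in the same averaging step. We have not seen this route to these bounds in the literature.

## 3 A Single Proof for Both Types of Label Noise

We fix notation, recall the loss, and then give the proof.

### 3.1 Preliminaries

Let $k\ge2$, and let $(\boldsymbol x,y)$ be a random example with $y\in\{1,\dots,k\}$. The symbol $\mathbb E$ denotes expectation over this clean example. A classifier is a measurable map $f$ whose outputs are probability vectors $(f_1(\boldsymbol x),\dots,f_k(\boldsymbol x))$.

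Given $\boldsymbol x$ and $y=i$, the observed label equals $j$ with probability $\eta_{ij}$. Write

$$\eta_i=\sum_{j\ne i}\eta_{ij}=1-\eta_{ii},\qquad \bar\eta=\mathbb E[\eta_y],\qquad \beta=\min_{i\ne j}\,(\eta_{ii}-\eta_{ij}).$$

This is the *class-conditional* noise model. The noise is *uniform* with rate $\eta$ if $\eta_{ij}=\frac{\eta}{k-1}$ for all $i\ne j$.

### 3.2 Taylor Cross Entropy Loss

For an integer $t\ge1$, the TCE loss of $f(\boldsymbol x)$ at label $j$ is $\ell(f_j(\boldsymbol x))$, where

$$\ell(u)=\sum_{n=1}^t\frac{(1-u)^n}{n},\qquad u\in[0,1].\tag{1}$$

Let $C_t=\sum_{n=1}^t\frac1n$. The first term of Eq. (1) is $1-u$, and $0\le(1-u)^n\le1-u$. Hence

$$1-u\le\ell(u)\le C_t(1-u).\tag{2}$$

The clean and noisy risks are

$$\mathcal R(f)=\mathbb E\big[\ell(f_y(\boldsymbol x))\big],\qquad \mathcal R^\eta(f)=\mathbb E\Big[\sum_j\eta_{yj}\,\ell(f_j(\boldsymbol x))\Big].$$

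Fix any family of classifiers. Within this family, let $f^*$ minimize $\mathcal R$ and let $\tilde f$ minimize $\mathcal R^\eta$.

### 3.3 Theoretical Analysis

**Theorem 1.** *Suppose that $\beta\ge0$, and that the noise is uniform or $\mathcal R(f^*)=0$. Then*

$$\big[\mathcal R^\eta(f^*)-\mathcal R^\eta(\tilde f)\big]+\beta\big[\mathcal R(\tilde f)-\mathcal R(f^*)\big]\le(C_t-1)\,\bar\eta.\tag{3}$$

*Proof.* Given $(\boldsymbol x,y)$, put $w_y=\eta_{yy}-\beta$ and $w_j=\eta_{yj}$ for $j\ne y$. Then $0\le w_j\le w_y$ for all $j$, and $\sum_jw_j=\eta_y+w_y$. Omitting the argument $\boldsymbol x$, we have for every $f$

$$\mathcal R^\eta(f)-\beta\,\mathcal R(f)=\mathbb E\Big[\sum_jw_j\,\ell(f_j)\Big].$$

The average $\sum_jw_jf_j$ is at most the largest weight $w_y$. For $f=f^*$ it equals $w_y$ almost surely: uniform noise makes all the weights equal, and $\mathcal R(f^*)=0$ forces $f^*_y=1$ almost surely. So Eq. (2) gives

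$$\sum_jw_j\,\ell(\tilde f_j)\ge\eta_y+w_y-\sum_jw_j\tilde f_j\ge\eta_y,\tag{4}$$

$$\sum_jw_j\,\ell(f^*_j)\le C_t\Big(\eta_y+w_y-\sum_jw_jf^*_j\Big)=C_t\,\eta_y.\tag{5}$$

Subtract Eq. (4) from Eq. (5) and take expectations. □

Both brackets in Eq. (3) are nonnegative, by the definitions of $\tilde f$ and $f^*$. Dropping one or the other gives the two theorems of Feng *et al.* [2020], whose numbering we keep.

**Theorem 2.** *If the noise is uniform with rate $\eta<1-\frac1k$, then*

$$0\le\mathcal R(\tilde f)-\mathcal R(f^*)\le\frac{\eta(k-1)(C_t-1)}{(1-\eta)k-1}.$$

*Proof.* Here $\bar\eta=\eta$ and $\beta=\frac{(1-\eta)k-1}{k-1}>0$. Drop the first bracket in Eq. (3) and divide by $\beta$. □

**Theorem 3.** *If $\eta_{ij}<1-\eta_i$ for all $i\ne j$ and $\mathcal R(f^*)=0$, then*

$$0\le\mathcal R^\eta(f^*)-\mathcal R^\eta(\tilde f)\le(C_t-1)\,\bar\eta\le A,$$

*where $A=(k-1)(C_t-1)\,\mathbb E[1-\eta_y]$.*

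*Proof.* Here $\beta>0$. Drop the second bracket in Eq. (3). The last inequality holds because $\eta_i=\sum_{j\ne i}\eta_{ij}<(k-1)(1-\eta_i)$. □

Two boundary cases in the original statements deserve a comment. The original Theorem 2 allows $\eta=1-\frac1k$, where its denominator is zero. Eq. (3) still holds there, and gives the bound with the denominator cleared. The original Theorem 3 also states that $A>0$. This holds for $t\ge2$, while $t=1$ gives $A=0$.

## 4 Comparison and Consequences

Nothing in this section is needed for the proofs above.

### 4.1 Comparison of Proofs

The existing proof consists of a lemma on the class sum, a computation for uniform noise, and a separate argument for class-conditional noise. The last of these has four steps:

1. Eliminate the true-label loss with the upper bound on the class sum. This bounds the noisy risk from above by an expression with coefficients $1-\eta_i-\eta_{ij}$.
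2. Repeat the elimination with the lower bound on the class sum.
3. Subtract the two estimates, which leaves a residual sum over the wrong labels.
4. Determine the sign of the residual by showing that $f^*$ has the largest possible loss at every wrong label.

In our proof there is no elimination and no residual. When the weights are equal, Eqs. (4) and (5) are a compact form of the classical uniform-noise computation, and we claim no new idea for that case alone. The simplification is that the same two lines now prove the class-conditional theorem, so the longest part of the existing proof disappears.

### 4.2 Comparison of Bounds

For $t\ge2$, the bound $(C_t-1)\bar\eta$ is strictly smaller than $A$. Table 1 evaluates both at the values of $k$ and $t$ that Feng *et al.* use for CIFAR-10 and CIFAR-100. In these cases $A$ exceeds the largest value of the loss.

| $k$ | $t$ | Largest loss $C_t$ | Original bound $A$ | New bound $(C_t-1)\bar\eta$ |
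|---|---|---|---|---|
| 10 | 2 | 1.50 | 3.60 | 0.10 |
| 100 | 6 | 2.45 | 114.84 | 0.29 |

Table 1: Class-conditional bounds at noise rate $\bar\eta=0.2$.

Under the hypotheses of Theorem 3, Eq. (3) also bounds the clean risk of the learned classifier: $\mathcal R(\tilde f)\le(C_t-1)\bar\eta/\beta$.

### 4.3 Nonzero Clean Risk

A softmax network with finite logits cannot have zero clean risk. The averaging argument removes this assumption at the cost of one extra term.

**Proposition 1.** *Let $\beta\ge0$ and $\gamma=\max_{i\ne j}(\eta_{ii}-\eta_{ij})$. With no further assumption, the left side of Eq. (3) is at most*

$$(C_t-1)\,\bar\eta+(\gamma-\beta)\,\mathcal R(f^*).$$

*Proof.* Eq. (4) used only $\beta\ge0$, so $\mathcal R^\eta(\tilde f)\ge\beta\,\mathcal R(\tilde f)+\bar\eta$. For $f^*$, take the weights $v_j=\eta_{yj}$ for $j\ne y$ and $v_y=\min_{j\ne y}\eta_{yj}$. An average is at least the minimum, so Eq. (2) gives

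$$\sum_jv_j\,\ell(f^*_j)\le C_t\Big(\eta_y+v_y-\sum_jv_jf^*_j\Big)\le C_t\,\eta_y.$$

Since $\eta_{yy}-v_y\le\gamma$ and $\ell\ge0$, it follows that $\mathcal R^\eta(f^*)\le\gamma\,\mathcal R(f^*)+C_t\bar\eta$. Substitute the two risk estimates into the left side of Eq. (3). □

## 5 Conclusion

Both robustness theorems for Taylor cross entropy follow from one inequality, proved by comparing an average with a maximum. This replaces two arguments by one and strengthens the class-conditional bound. The loss enters only through Eq. (2), so the proof applies unchanged to any loss between $1-u$ and $C(1-u)$, with $C$ in place of $C_t$. We do not claim that the constants are optimal for TCE.
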